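# A Square-Root Barrier for Small-Step Schedules in Broadcast Optimization with Neighbor Gradients and Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Neighbor gradients and momentum have been added to asynchronous broadcast optimization with a stated distance error of $O(\log T/T)$ after $T$ broadcasts. This paper determines what tuning of that update can achieve. We consider smooth strongly convex problems on a compact box with an interior solution. Each node may schedule its parameters freely, provided that mixing weights stay away from 0 and 1 and momentum stays in an explicit overdamped range. Schedules are indexed either by local update counters or by the global iteration number. Over all such schedules with vanishing steps, the best worst-case time-averaged error is $\Theta(1/T)$ if the graph has a dominating vertex, $\Theta(\log T/T)$ on the other complete bipartite graphs, and $\Theta(T^{-1/2})$ on every remaining connected graph. In the last case, for generic data and sufficiently small steps, the lower bound holds at every horizon with a constant independent of the schedule. If nodes may pause their mixing on a global schedule, error $O(\log^2T/T)$ is attainable on every connected graph, without neighbor gradients or momentum.**

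***Index Terms*—Decentralized algorithm, Broadcast gossip, Lower bound, Local step sizes.**

## I. Introduction

Broadcast gossip is attractive for edge networks because it needs neither a server nor replies. A node wakes up and transmits, and its neighbors update. Zhao, Li, and Valero [1] proposed to save communication in this model by adding two terms to the local gradient step: the stored gradients of the neighbors, and momentum. For strongly convex objectives they state that the time-averaged distance to the solution is $O(\log T/T)$.

There are three reasons to hope for a rate faster than the $T^{-1/2}$ of stochastic approximation. First, the gradients are exact. Second, stored gradients remove sampling noise in finite-sum optimization. Third, a node that indexes its steps by its own update count can compensate for having been activated too often or too rarely. This raises the question of whether any choice of the parameters delivers the stated rate.

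We answer it for every connected graph, for vanishing steps, overdamped momentum, and mixing weights bounded away from 0 and 1. The answer is negative outside two small families of graphs. The obstacle is the *order* of the broadcasts. If node $i$ transmits just before its neighbor $j$, then $i$ hears the updated estimate of $j$. In the opposite order it hears the old one. Both orders leave all counters with the same values. Thus moving an estimate creates an error that no counter records.

Section II reviews earlier results, and Section III sets up the problem. Section IV describes the update family and states the main theorems. Section V gives a protocol that escapes the lower bound, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Broadcast gossip was introduced for averaging in [2]. Nedić [3] extended it to convex optimization with step sizes based on local counters, and [1] builds on her method and on [4].

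The closest rate results are limit theorems [5]–[7]. In particular, Morral, Bianchi, and Fort [6] prove a central limit theorem for a common deterministic step $\gamma_k\sim\gamma_*k^{-a}$. They show that mixing which is not doubly stochastic adds variance. So $k^{-1/2}$ fluctuations under a step of order $1/k$ are known. These theorems do not exclude improvement by irregular, signed, horizon-dependent, or counter-dependent schedules, and they do not treat stored gradients or momentum.

Arjevani [8] proves a lower bound for finite sums when the identity of the sampled function is hidden. In our setting identities are known, and the barrier comes from the form of the update. Asynchronous methods with tracking variables do converge geometrically [9].

Our positive results adapt two classical ideas. A dominating vertex can run an aggregated gradient method [10]. The protocol of Section V emulates the cyclic incremental gradient method, whose distance error is inversely proportional to the number of cycles [11].

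This paper makes three contributions: 1) a finite-horizon lower bound that is uniform over small-step schedules, including those driven by local counters; 2) the optimal order of the error for the rule of [1] on every connected graph, within the parameter ranges above; 3) a construction showing that the lower limit on the mixing weights cannot be removed.

## III. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $m\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbors of $i$. A vertex is *dominating* if it is adjacent to all others. The nodes solve

$$\min_{x\in X}\ F(x):=\sum_{i=1}^mF_i(x),\tag{1}$$

starting from a common point $x_0\in X$. The broadcasters at iterations $k=1,2,\dots$ are independent and uniform on $\mathcal V$. Write $x^*$ for the solution and $x_k^i$ for the estimate of node $i$. As in [1], the error is

$$\operatorname{Err}(T)=\frac1T\sum_{k=1}^T\sum_{i=1}^m\mathbb E\|x_k^i-x^*\|.$$

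The data are *generic* if $\sum_l\nu_l\nabla F_l(x^*)=0$ holds exactly when $\nu_1=\dots=\nu_m$. This requires dimension at least $m-1$. With $e_l$ the coordinate vectors, one generic instance is

$$X=[-2,2]^{m+1},\qquad F_i(x)=\tfrac12\|x-e_i\|_2^2,\qquad x_0=e_{m+1}.\tag{2}$$

## IV. Algorithm

### A. The update family

The state of node $i$ consists of its estimate $x^i$, a momentum vector $d^i$, and the last point $p^i$ that it broadcast. Initially $x^i=p^i=x_0$ and $d^i=0$. When $j$ broadcasts, $p^j$ is set to $x^j$, and each $i\in\mathcal N_j$ computes

$$\begin{aligned}
y&=(1-\theta)x^i+\theta x^j,& u&=\omega_i\nabla F_i(y)+\sum_{l\ne i}\omega_l\nabla F_l(p^l),\\
x^i_+&=P_X[\,y-u+\beta d^i\,],& d^i_+&=x^i_+-x^i.
\end{aligned}\tag{3}$$

Every other node keeps its estimate and replaces $d^i$ by $\chi d^i$, where $\chi\in\{0,1\}$ is fixed.

A *tuning* specifies deterministic parameters $\theta_{ij}(t)\in[0,1]$, $\beta_{ij}(t)\in\mathbb R$, and $\omega_{ij}(t)\in\mathbb R^m$. Node $i$ uses them when it hears $j$ at index $t$. There are two kinds of tuning.

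- In a *clock tuning*, $t$ is the global iteration number, and $\chi=0$. The momentum vector is then $x^i_{k-1}-x^i_{k-2}$, as written in [1].
- In a *counter tuning*, $t$ counts the updates of node $i$, including the current one. Here we allow both $\chi=0$ and $\chi=1$. The latter retains the node's last displacement.

The step size at index $t$ is measured by $a_i(t)=\max_{j\in\mathcal N_i}\|\omega_{ij}(t)\|_1$.

In the *basic rule*, the parameters do not depend on the sender, and

$$u=\alpha_i(t)\nabla F_i(y)+\rho_i(t)\sum_{l\in\mathcal N_i}\nabla F_l(p^l).$$

This is the rule of [1], with the mixing weight also allowed to vary. The choice $\rho=\beta=0$ gives the update of [3].

### B. Convergence limits

**Assumption 1.** *The set $X\subset\mathbb R^n$ is a compact box with $x^*$ in its interior. Each $F_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *For fixed $0<\underline\theta\le\bar\theta<1$ and $\sigma=\sqrt{\bar\theta}$,*

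$$\underline\theta\le\theta_{ij}(t)\le\bar\theta,\qquad-\sigma(1-\sigma)\le\beta_{ij}(t)\le(1-\sigma)^2.$$

The upper limit on $\beta$ is critical damping for a node that repeatedly mixes with a fixed value using weight $\bar\theta$.

A tuning is *diminishing* if all $a_i(t)\to0$ and Assumption 2 holds for all large $t$. No sign, monotonicity, or summability condition is placed on the steps.

Near $x^*$, a node $i$ without momentum stays still on hearing $j$ when $x^j-x^i$ is approximately

$$b_{ij}(t)=\frac1{\theta_{ij}(t)}\sum_l[\omega_{ij}(t)]_l\,\nabla F_l(x^*).$$

The next condition says that the two ends of some edge require incompatible offsets.

**Assumption 3.** *For a fixed $\kappa>0$ and all indices $t_1,\dots,t_m$,*

$$\max_{\{i,j\}\in\mathcal E}\|b_{ij}(t_i)+b_{ji}(t_j)\|\ge\kappa\max_ia_i(t_i).$$

**Theorem IV.1.** *Let Assumption 1 hold and let $x_0\neq x^*$. There are $\varepsilon,c>0$, depending only on the graph, the instance, $\underline\theta$, $\bar\theta$, and $\kappa$, with the following property. Every tuning that satisfies Assumptions 2–3 and has all $a_i(t)\le\varepsilon$ obeys*

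$$\mathbb E\|x_T^i-x^*\|\ge\frac c{\sqrt T}\qquad\text{for all }i\in\mathcal V,\ T\ge1.$$

*Moreover, $\liminf_T\sqrt T\,\mathbb E\|x_T^i-x^*\|>0$ for every diminishing tuning that satisfies Assumption 3 at all large indices.*

*Proof.* See Appendix B. □

**Theorem IV.2.** *For generic data, Assumption 3 holds in each of the following cases, with $\kappa$ depending only on the graph and the instance.*

*(a) The basic rule is used, and $\mathcal G$ has no dominating vertex and is not complete bipartite.*

*(b) The basic rule is used, $m\ge3$, and $|\rho_i(t)|\le\delta|\alpha_i(t)|$, where $\delta>0$ is small enough for the graph and the instance.*

*(c) The graph is not bipartite, the parameters do not depend on the sender, and every weight vector has a zero entry.*

*(d) Each $\omega_{ij}(t)$ is nonnegative and supported on $\mathcal N_i\cup\{i\}$, and no edge has $\mathcal N_i\cup\mathcal N_j=\mathcal V$.*

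*Proof.* See Appendix C. □

**Theorem IV.3.** *Define*

$$\psi(T)=\begin{cases}1/T&\text{if $\mathcal G$ has a dominating vertex,}\\ \log T/T&\text{if $\mathcal G$ is complete bipartite with both parts of size at least 2,}\\ T^{-1/2}&\text{otherwise.}\end{cases}$$

*(a) For any constant $\theta\in[\underline\theta,\bar\theta]$, the basic rule has a diminishing clock tuning with $\operatorname{Err}(T)=O(\psi(T))$ on every instance satisfying Assumption 1. Its steps depend only on $\mathcal G$ and $\mu$. With a dominating vertex, suitable constant steps give geometric convergence in mean square.*

*(b) On instance (2), every diminishing tuning of the basic rule, of either kind, has $\operatorname{Err}(T)=\Omega(\psi(T))$. The constant may depend on the tuning.*

*Proof.* See Appendix D. □

**Remark 1.** *The experiments in [1] use the counter tuning $\theta=1/2$, $\alpha=1/t$, $\rho=\beta=1/t^2$. Together with instance (2), it meets the assumptions of that paper. Theorems IV.1 and IV.2(b) give $\operatorname{Err}(T)=\Omega(T^{-1/2})$ on every connected graph with $m\ge3$, and rescaling $\alpha$ does not help. Hence the distance bound in [1, Theorem IV.3] does not hold as stated.*

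**Remark 2.** *In the first part of Theorem IV.1, the tuning may be chosen with knowledge of both the instance and the horizon. By Theorem IV.2(c), the barrier persists on non-bipartite graphs even if each node is given all but one of the $m$ gradients, with sender-independent parameters. The constants $\varepsilon$ and $c$ from our proof are very small. Only the dependence on $T$ is claimed to be sharp.*

## V. Implementation: A Protocol with Pauses

Assumption 2 forces a node to mix in every estimate that it hears. The following clock tuning drops this requirement. It uses the basic rule with $\rho=\beta=0$. A node is *paused* when it sets $\theta=\alpha=0$.

---
**Algorithm 1** Broadcast optimization with pauses

**for** cycle $h=1,2,\dots$ **do**
&emsp;Set $\gamma_h=\min\{1/L,\,2/(\mu h)\}$ and $\ell_h=\lceil b\log(h+1)\rceil$.
&emsp;**for** $i=1,\dots,m$ **do**
&emsp;&emsp;*Step phase:* for $\ell_h$ iterations, node $i$ uses $\theta=1/2$ and $\alpha=\gamma_h$, and all others pause.
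&emsp;&emsp;*Spread phase:* for $\ell_h$ iterations, node $i$ pauses, and all others use $\theta=1/2$ and $\alpha=0$.
&emsp;**end for**
**end for**

---

Broadcasters are still random, and each message contains only an estimate.

**Theorem V.1.** *Let Assumption 1 hold, and let $b$ be large enough in terms of $\mathcal G$. Then Algorithm 1 satisfies $\mathbb E\|x_k^i-x^*\|=O(\log k/k)$ for every node. In particular, $\operatorname{Err}(T)=O(\log^2T/T)$.*

*Proof.* See Appendix E. □

## VI. Conclusion

Among diminishing tunings of the rule of [1], the worst-case order $T^{-1/2}$ can be improved exactly when the graph has a dominating vertex or is complete bipartite. Globally scheduled pauses recover the rate stated in [1], up to one logarithm, on every connected graph.

Our construction for complete bipartite graphs uses the global iteration number. On these graphs it is the sum of the sender's and receiver's counters, so one extra integer per message suffices. The optimal rate there without that integer remains open, as does the effect of momentum outside the range in Assumption 2.

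## Appendix A: Supporting Lemmas

The lower-bound proofs use the maximum norm, which changes only constants. In Appendices A and B, constants $C$ depend only on the graph, the instance, $\underline\theta$, $\bar\theta$, and $\kappa$. In particular, they do not depend on the integer $q$ below. Put $\zeta=1-\underline\theta$.

A *word* is a finite sequence of broadcasters. The index of node $i$ after iteration $k$ is denoted by $t_i(k)$. The *mass* of an interval $(k,k']$ is

$$\sum_i\ \sum_{t_i(k)<t\le t_i(k')}a_i(t).$$

For each node $v$, fix an ordering $v=v_1,\dots,v_m$ in which every later node is adjacent to an earlier one. The *flood from $v$* is the word

$$\phi_v=v_1^{2q}v_2^{2q}\cdots v_m^{2q}.$$

Let $R_i(z)$ be the largest distance from $z$ to the segment

$$S_i=\{x^i+sd^i:\ -1\le s\le1/\sigma-1\},$$

and put $R(z)=\max_i\max\{R_i(z),\|p^i-z\|\}$.

**Lemma A.1.** *(Burkholder [12, Theorem 3.1]) If $f_0,\dots,f_N$ is a real martingale and $S^2=\sum_k(f_k-f_{k-1})^2$, then $\lambda\,\mathbb P(S>\lambda)\le3\,\mathbb E|f_N|$ for all $\lambda>0$.*

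**Lemma A.2.** *Run (3) under Assumption 2 with arbitrary vectors $u$, where $X$ is a box or $\mathbb R^n$. For a word, let $U=\sigma^{-1}\sum\|u\|$, summed over its updates. Let $z\in X$.*

*(a) Along the word, $\max_iR_i(z)$ and $R(z)$ increase by at most $U$.*

*(b) For the word $jj$ and $i\in\mathcal N_j$, the excess $e=(R_i(z)-\|x^j-z\|)_+$ becomes at most $\zeta e+U$.*

*(c) If $z=x^v$ and $\max_iR_i(z)\le R_0$ before $\phi_v$, then $R(z)\le m(\zeta^qR_0+2U)$ after it.*

*Proof.* Put $\tilde d=\theta(x^j-x^i)+\beta d^i-u$, $\tilde x=x^i+\tilde d$, and $\tilde f=x^i+\tilde d/\sigma$. Then

$$\tilde f=\frac\theta\sigma x^j+\Big(1-\frac\theta\sigma\Big)\Big(x^i+\frac\beta{\sigma-\theta}d^i\Big)-\frac u\sigma,\qquad\tilde x=\sigma\tilde f+(1-\sigma)x^i.$$

Assumption 2 gives $\beta/(\sigma-\theta)\in[-1,1/\sigma-1]$. Up to an error $\|u\|/\sigma$, both points are therefore convex combinations of $x^j$ and a point of $S_i$, with weight at least $\underline\theta$ on $x^j$. Their distance from $z$ is at most

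$$\|x^j-z\|+\zeta e+\|u\|/\sigma.\tag{4}$$

The same bound holds for $x^i_+=P_X\tilde x$. In each coordinate, $d^i_+$ lies between $0$ and $\tilde d$. So the front endpoint $x^i+d^i_+/\sigma$ of the new segment lies coordinatewise between $x^i_+$ and $\tilde f$, and it also obeys (4). The rear endpoint is the old $x^i$. The segments of idle nodes do not grow, and the new $p^j$ lies in $S_j$. This proves (a).

After two updates, the rear endpoint is the output of the first. Applying (4) twice proves (b).

For (c), put $e_0=\zeta^qR_0+2U$. By (a) and (b), the run $v_s^{2q}$ leaves each neighbor of $v_s$ with $R_i(z)\le\|x^{v_s}-z\|+e_0$. By induction, after $s$ runs we have $R_i(z)\le se_0$ for every node adjacent to one of $v_1,\dots,v_s$. The point broadcast by $v_s$ is within $(s-1)e_0$ of $z$. Take $s=m$. □

**Lemma A.3.** *Under Assumption 1, apply $\phi_1$ to the initial state with a diminishing tuning. All resulting indices are at least $2q$, and $R(x_0)\to0$ as $q\to\infty$.*

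*Proof.* The radii are bounded because $X$ is bounded. In each run, the last $q$ broadcasts are received at indices greater than $q$. For large $q$, iterating Lemma A.2(b) over these broadcasts leaves an excess of at most

$$C\zeta^{\lfloor q/2\rfloor}+C\max_i\sup_{t>q}a_i(t).$$

Use this as $e_0$ in the induction proving Lemma A.2(c). □

For counter tunings, two words are *equivalent* if one is a rearrangement of the other. For clock tunings, they are equivalent if they have the same length. Equivalent words lead to the same indices.

Given current indices $t_i$, put $t_i^\circ=t_i+2|\mathcal N_i|+1$ in the counter case and $t_i^\circ=t_i+2m+1$ in the clock case. Set

$$a^\circ=\max_ia_i(t_i^\circ),\qquad K=2m+2.$$

**Lemma A.4.** *Let Assumptions 1–3 hold. Consider a state from which every word of length at most $K$ keeps $R(x^*)\le r\le1$ and leaves the projection inactive. Let $A=\sum_i\sum_{t_i<t\le t_i+K}a_i(t)$. Then there are equivalent words of length at most $K$ and a node $v$ such that the difference $\delta$ of the resulting states satisfies, with $D=\|\delta x^v\|$,*

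$$a^\circ\le C(D+rA),\qquad\max_i\big(\|\delta x^i\|+\|\delta d^i\|\big)\le C(D+A).$$

*Proof.* Write $x^i(w)$ for the estimate after $w$. Choose $v,w,w'$ to maximize $D=\|x^v(w)-x^v(w')\|$ over all nodes and all equivalent words of length at most $K$. Write $\approx$ for equality up to $C(D+rA)$. By smoothness, each update has $u\approx\theta_{ij}(t)b_{ij}(t)$.

*Step 1: once every node has broadcast, all displacements are $\approx0$.* In the clock case, $x^j(wi)\approx x^j(wj)=x^j(w)$ whenever $|w|<K$. So every displacement is at most $D$.

In the counter case, take an edge $\{i,j\}$ and $|w|\le K-3$, and compare $wiij$ with $wiji$. After the prefix $wi$, node $i$ makes one update in each word. It uses the same parameters, the same own estimate, and the same momentum vector, since $\chi^2=\chi$. Hence

$$0\approx x^i(wiij)-x^i(wiji)\approx\theta\,\big(x^j(wii)-x^j(wi)\big).$$

Nodes outside $\mathcal N_i$ do not move when $i$ broadcasts, so

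$$x^l(wii)\approx x^l(wi)\quad\text{for all }l.\tag{5}$$

If $|w|\le K-2$ and $w$ contains $i$, then $w$ is equivalent to some $w_0i$. Therefore

$$x^l(wi)\approx x^l(w_0ii)\approx x^l(w_0i)\approx x^l(w).$$

*Step 2: the first inequality.* Let $s=12\cdots m$. Every node is updated during the second half of $ss$, so Step 1 gives $d^i(ss)\approx0$. Applying Step 1 to one further letter $j\in\mathcal N_i$ gives

$$x^j(ss)-x^i(ss)\approx b_{ij}(t_i^\circ).$$

Add the relation with $i$ and $j$ exchanged. Assumption 3 then gives $a^\circ\approx0$.

*Step 3: the second inequality.* Only $\delta d$ needs a bound. In the clock case, each momentum vector after a nonempty word is zero or a displacement, and Step 1 suffices.

In the counter case, write $\simeq$ for equality up to $C(D+A)$, so that $u\simeq0$. Fix an edge $\{i,j\}$. By (5), the second and third displacements of $j$ under $iii$ are $\simeq0$. The formula for the third displacement then gives $x^j(i)\simeq x^i$. By symmetry $x^i(j)\simeq x^j$, which means

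$$\beta d^i\simeq(1-\theta)(x^j-x^i).$$

Here $\theta,\beta$ are the parameters with which $i$ hears $j$ at its next index. Consequently

$$x^j\simeq x^i(ji)\simeq x^i(ij)\simeq x^i+\chi(1-\theta)(x^j-x^i).$$

Since $1-\chi(1-\theta)\ge\underline\theta$, we obtain $x^i\simeq x^j$ and $\beta d^i\simeq0$.

Thus the starting estimates agree up to $\simeq$, and the momentum term in each node's first update is $\simeq0$. By induction, all displacements along words of length at most $K$ are $\simeq0$. A node updated in $w$ is also updated in $w'$, so its $\delta d^i\simeq0$. Every other node has $\delta d^i=0$. □

Let $\ell=m(K+2q)$. Call a word of length $\ell$ *balanced* if all nodes occur equally often. A uniform word is balanced with probability $\pi\ge(\ell+1)^{-m}$, because the balanced vector of counts is the most likely one.

For an offset $o\in\{0,\dots,\ell-1\}$, cut $(0,T]$ into blocks at the times congruent to $o$ modulo $\ell$. In the counter case, a block is *active* if it has length $\ell$ and is balanced. In the clock case, every block of length $\ell$ is active. Write $a_B^\circ$ for the value of $a^\circ$ at the start of block $B$.

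For $\eta>0$, let $\Omega_o$ be the event that some cut time $\tau$ satisfies

$$\operatorname{mass}(\tau,T]\le m\eta,\qquad\sum_{\text{active }B\subseteq(\tau,T]}a_B^\circ\ge\frac{\pi\eta}{8\ell^2}.\tag{6}$$

**Lemma A.5.** *Given $\ell$ and $\eta$, there is $\varepsilon>0$ such that the following holds for every $T$ and every tuning with all $a_i(t)\le\varepsilon$. Either $\operatorname{mass}(0,T]\le m\eta$ with probability at least $1/4$, or $\mathbb P(\Omega_o)\ge1/(4\ell)$ for some $o$.*

*Proof.* Take $(1+2m+\ell)\varepsilon\le\eta/2$. We may assume $T>\eta/\varepsilon$, since otherwise the first alternative holds surely. Thus $T$ is large when $\varepsilon$ is small.

In the clock case, suppose the total mass exceeds $m\eta$. Take the smallest $\tau$ with $\operatorname{mass}(\tau,T]\le m\eta$. Then

$$\sum_{k=\tau}^{T-\ell}\max_ia_i(k+2m+1)\ge\eta/2.$$

One residue class of $k$ modulo $\ell$ gives (6).

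In the counter case, fix $i$ and a possible final count $N$. Let $N_0\ge0$ be the smallest integer with $\sum_{N_0<t\le N}a_i(t)\le\eta$. Call $i$ *full at $N$* if $N_0>0$. In that case, remove the first $2m$ and last $\ell$ indices from $(N_0,N]$. The remaining step sizes sum to at least $\eta/2$. So some residue class $J$ of these indices modulo $2\ell$ has

$$\sum_{t\in J}a_i(t)\ge\eta/(4\ell).$$

The set $J$ is deterministic given $i$ and $N$.

The *probe* of $t\in J$ is the word of length $\ell$ following update number $t-2|\mathcal N_i|-1$ of node $i$. It lies between updates $N_0$ and $N$, and $a^\circ\ge a_i(t)$ at its start.

Cut the infinite broadcast sequence after each update of $i$. The pieces are independent and identically distributed. Each probe is determined by $\ell$ consecutive pieces among the first $N$, and different probes use disjoint sets of pieces. So the probes are independently balanced with probability $\pi$.

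Let $E_i(N)$ be the event that balanced probes carry less than a fraction $\pi/2$ of $\sum_Ja_i(t)$. Take it to be empty if $i$ is not full at $N$. Chebyshev's inequality gives

$$\mathbb P(E_i(N))\le\frac{16\ell\varepsilon}{\pi\eta}.$$

We now replace $N$ by the random count $t_i(T)$. With probability at least $1-1/(4m)$, this count lies within $\sqrt{mT}$ of $T|\mathcal N_i|/m$. Each $N$ in that range is at least $T/(2m)$, and at least $N/3$ of the first $N$ pieces are unused by the probes.

The piece lengths are geometric with parameter $|\mathcal N_i|/m\in(0,1)$. Given the used pieces, the total length $Z_N$ of the first $N$ pieces therefore has all point probabilities at most $C/\sqrt N$. If $Z'$ is the length of the next piece, then

$$\mathbb P(t_i(T)=N\mid\text{used pieces})=\sum_{h\ge0}\mathbb P(Z_N=T-h\mid\text{used pieces})\,\mathbb P(Z'>h)\le\frac C{\sqrt N}.$$

Summing over the $O(\sqrt T)$ values of $N$ gives, for small $\varepsilon$,

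$$\mathbb P\big(E_i(t_i(T))\big)\le\frac1{4m}+\frac{C\ell\varepsilon}{\pi\eta}\le\frac1{2m}.$$

With probability at least $1/2$, none of these $m$ events occurs. Consider such an outcome. If no node is full at its final count, the total mass is at most $m\eta$. Otherwise, choose the full node whose update $N_0$ occurs last. The mass after that update is at most $m\eta$, and the balanced probes of this node carry at least $\pi\eta/(8\ell)$. Grouping their starting times modulo $\ell$ shows that some $\Omega_o$ occurs. A union bound finishes the proof. □

## Appendix B: Proof of Theorem IV.1

*Proof.* Put $r_0=\|x_0-x^*\|$. We prove the first assertion for every initial state with $R(x_0)\le r_0/4$, with estimates and broadcast points in $X$. Set

$$r=\zeta^{q/2},\qquad\eta=r^2.$$

We take $q$ large, and then $\varepsilon\le\pi\eta/(16\ell^2)$ as in Lemma A.5. Neither choice depends on $T$ or on the tuning.

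Gradients are bounded on $X$, so an interval of mass at most $m\eta$ has $U\le C\eta$. If the first alternative of Lemma A.5 holds, Lemma A.2(a) gives $\|x_T^i-x^*\|\ge r_0/2$ with probability at least $1/4$. We may therefore fix $o$ with $\mathbb P(\Omega_o)\ge1/(4\ell)$.

*Step 1: conditioning.* In the counter case, condition on the number of occurrences of each node in each block. In the clock case no conditioning is needed. The event $\Omega_o$, the active blocks, the values $a_B^\circ$, and the block masses $A_B$ are now determined. Take counts for which $\Omega_o$ holds, and fix $\tau$ as in (6).

The blocks are independent, and each is uniform over the words compatible with the conditioning. Every compatible word has probability at least $p_0=m^{-\ell}$. In an active block, any word of length at most $K$ followed by a flood can be completed to a compatible word.

Condition further on the history before the first active block after $\tau$. Require that block to equal a fixed compatible word beginning with $\phi_1$. This has probability at least $p_0$. By Lemma A.2, there is then a point $z\in X$ such that

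$$R(z)\le C(\zeta^q+\eta)\le r/4$$

from the end of this flood until $T$, along every compatible continuation.

If $\|z-x^*\|\ge r/2$, the final error is at least $r/4$. Otherwise $R(x^*)\le r$ along every such continuation. For large $q$ this ball lies in the interior of $X$, so the projection is inactive. We treat this second case.

*Step 2: the effect of one block.* Let $B$ be a later active block, and fix the history before it. Take $w,w',v,D$ from Lemma A.4, noting that $A\le A_B$. Put $\Delta=x^v(w)-x^v(w')$.

Fill $B$ with $w\phi_vw''$ or with $w'\phi_vw''$, using the same completion $w''$. Use the same letters after $B$. Once $w$ and $w'$ end, the two runs have identical indices and senders. Their difference thus follows the recursion of Lemma A.2 on $\mathbb R^n$, driven by the differences $\delta u$. Write $R^\delta$ for its radius.

During the flood, $\|\delta u\|\le Cr\,a_l(t)$ at each updated node $l$. Lemmas A.2(c) and A.4 give, at its end,

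$$R^\delta(\Delta)\le C\zeta^q(D+A_B)+CrA_B\le Cr(D+A_B).$$

Afterwards $\|\delta u\|\le Ca_l(t)\big(D+R^\delta(\Delta)\big)$. Let $Y$ be the largest value of $R^\delta(\Delta)$ from the end of the flood until $T$. Lemma A.2(a) gives

$$Y\le Cr(D+A_B)+C\eta(D+Y).$$

For large $q$ it follows that $Y\le Cr(D+A_B)$.

Thus the final estimates differ by the fixed vector $\Delta$, up to $Cr(D+A_B)$, for every common continuation. Average over the later blocks. The two conditional means of $x_T^i$ are at distance at least $D/2-CrA_B$. By Lemma A.4, this distance is at least

$$g_B:=(c_1a_B^\circ-C_1rA_B)_+,$$

where $c_1,C_1>0$ do not depend on $q$. The numbers $g_B$ are deterministic under our conditioning.

*Step 3: adding the effects.* The first active block contributes at most $\varepsilon$ to the sum in (6). Summing over the later ones gives

$$\sum_Bg_B\ge\Big(\frac{c_1\pi}{16\ell^2}-C_1mr\Big)\eta\ge\frac{c_1\pi\eta}{32\ell^2}=:c_2.$$

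The last inequality holds for large $q$, because $r$ decays exponentially in $q$ while $\pi/\ell^2$ decays only polynomially. There are at most $T$ blocks, so

$$\Sigma:=\sum_Bg_B^2\ge c_2^2/T.$$

Reveal the blocks one at a time, and consider the Doob martingale of $x_T^i-x^*$. By Step 2, its increment at $B$ has norm at least $g_B/2$ with conditional probability at least $p_0$. Let $I_B$ indicate this event. The variable $\sum_Bg_B^2I_B$ is at most $\Sigma$ and has mean at least $p_0\Sigma$. It therefore exceeds $p_0\Sigma/2$ with probability at least $p_0/2$.

Hence, for one of the $n$ coordinates, the squared increments sum to more than $p_0\Sigma/(8n)$ with probability at least $p_0/(2n)$. By Lemma A.1, the conditional expected error is at least

$$\frac{p_0}{6n}\sqrt{\frac{p_0}{8n}}\;\frac{c_2}{\sqrt T}.$$

The events on which we conditioned have total probability at least $p_0/(4\ell)$. This proves the first assertion.

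For a diminishing tuning, Lemma A.3 supplies a fixed finite word after which $R(x_0)\le r_0/4$ and all remaining parameters satisfy the hypotheses above. This word has positive probability. Apply the first assertion to the tuning with shifted indices. □

## Appendix C: Proof of Theorem IV.2

*Proof.* Put $\nu_{ij}=\omega_{ij}(t_i)/\theta_{ij}(t_i)$, so that $\|\nu_{ij}\|_1\ge\|\omega_{ij}(t_i)\|_1$. In each case the array $\nu$ belongs to a closed cone, and the vectors $b_{ij}+b_{ji}$ are linear in $\nu$. By compactness and genericity, it suffices to show that $\nu=0$ whenever $\nu_{ij}+\nu_{ji}$ is a constant vector on every edge. In (a)–(c) write $\nu_{ij}=\nu_i$.

(c) Modulo constant vectors, $\nu_i$ changes sign along each edge. An odd cycle and connectivity force every $\nu_i$ to be constant. Each has a zero entry, so each vanishes.

(a) Each $\nu_i$ has a zero entry, since no vertex is dominating. By (c), we may assume that $\mathcal G$ is bipartite. Both parts then have at least two nodes. Each $\nu_i$ equals $\pm\nu_1$ plus a constant vector. Hence $\nu_1$ is constant on every set $\mathcal N_i$ and on every set $\mathcal V\setminus(\mathcal N_i\cup\{i\})$.

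By connectivity, the first property makes $\nu_1$ constant on each part. Since $\mathcal G$ is not complete bipartite, some node has non-neighbors in both parts. The second property makes the two constants equal. So every $\nu_i$ is constant, and therefore zero.

(b) If $\delta=0$, then $\nu_i+\nu_j$ is supported on $\{i,j\}$. For $m\ge3$ it can be constant only when $\nu_i=\nu_j=0$. The resulting positive lower bound on the unit sphere persists for small $\delta$.

(d) The vector $\nu_{ij}+\nu_{ji}$ has a zero entry, so it vanishes. Both summands are nonnegative, so both vanish. □

## Appendix D: Proof of Theorem IV.3

### A. Upper bounds

Use Euclidean norms. Take $\beta=0$, a constant $\theta$, and $(\alpha_i(k),\rho_i(k))=\gamma_k(\alpha_i,\rho_i)$. Put

$$H_i=\alpha_i\nabla F_i+\rho_i\sum_{l\in\mathcal N_i}\nabla F_l.$$

Choose the coefficients and auxiliary vectors $s_i,\xi_i$ as follows.

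1) With a dominating vertex $v$, take $\alpha_v=\rho_v=1/(m-1)$ and all other coefficients zero. Set $s=\xi=0$.
2) On a complete bipartite graph with parts of sizes $m_1,m_2$, take $\alpha_i=0$ and $\rho_i=1/(m_1m_2)$. Set $s_i=-H_i(x^*)/(2\theta)$ and $\xi=0$.
3) Otherwise take $\alpha_i=1/|\mathcal N_i|$ and $\rho_i=0$. Set $s=0$ and $\xi_i=H_i(x^*)$.

In case 2, $H_i(x^*)=-H_j(x^*)$ on every edge. So in all three cases,

$$\sum_i|\mathcal N_i|H_i=\nabla F,\qquad\sum_i|\mathcal N_i|\xi_i=0,\qquad H_i(x^*)=\theta(s_j-s_i)+\xi_i\quad(j\in\mathcal N_i).\tag{7}$$

Consider an iteration with $\gamma=\gamma_k$ so small that all $z^i=x^*+\gamma s_i$ lie in $X$. Let $e^i=x^i-z^i$, with mean $\bar e$, and define

$$V=\sum_i\|e^i\|^2,\qquad W=\sum_i\|e^i-\bar e\|^2,\qquad Q=\sum_i\|p^i-x^i\|^2.$$

When $i$ hears $j$, we have $y-u-z^i=(1-\theta)e^i+\theta e^j-\gamma g_{ij}$, where

$$g_{ij}=\xi_i+H_i(x^*+\bar e)-H_i(x^*)+O\big(\sqrt W+\sqrt Q+\gamma\|s\|\big).$$

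In particular,

$$g:=\max_{i,j}\|g_{ij}\|\le C\big(\|\xi\|+\sqrt V+\sqrt Q+\gamma\|s\|\big).$$

Mixing alone changes $V$ in conditional expectation by

$$-\frac{\theta(1-\theta)}m\sum_j\sum_{i\in\mathcal N_j}\|e^i-e^j\|^2\le-c_0W.$$

Also $(1-\theta)e^i+\theta e^j=\bar e+O(\sqrt W)$. Using (7), strong convexity, and nonexpansiveness of $P_X$, we get

$$\mathbb EV_+\le V-c_0W-\frac{2\gamma\mu}m(V-W)+C\gamma\sqrt V\big(\sqrt W+\sqrt Q+\gamma\|s\|\big)+C\gamma g\sqrt W+C\gamma^2g^2.$$

Each $p^i-x^i$ is reset to zero with probability $1/m$. Otherwise it changes by at most $C\sqrt W+\gamma g$. Hence

$$\mathbb EQ_+\le\Big(1-\frac1{2m}\Big)Q+C_0(W+\gamma^2g^2).$$

Let $\Phi=V+c_0Q/(2C_0)$. For small $\gamma$, Young's inequality gives

$$\mathbb E\Phi_+\le\Big(1-\frac{\gamma\mu}m\Big)\Phi+C\big(\gamma^2\|\xi\|^2+\gamma^3\|s\|^2\big).$$

In case 1, a small constant $\gamma$ therefore gives geometric convergence.

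Now take $\gamma_k=8m/(\mu k)$. Moving the reference points to $x^*+\gamma_{k+1}s_i$ multiplies $\Phi$ by at most $1+\gamma_k\mu/(2m)$ and adds at most $C\|s\|^2(\gamma_k-\gamma_{k+1})^2/\gamma_k$. For large $k$,

$$\mathbb E\Phi_k\le(1-4/k)\,\mathbb E\Phi_{k-1}+C\big(\|\xi\|^2k^{-2}+\|s\|^2k^{-3}\big).$$

By induction, $\mathbb E\Phi_k=O(\|\xi\|^2k^{-1}+\|s\|^2k^{-2}+k^{-4})$. The expected distance to $x^*$ is thus $O(k^{-2})$, $O(k^{-1})$, and $O(k^{-1/2})$ in the three cases. Summing over $k$ proves (a). □

### B. Lower bounds

The first broadcaster stays at $x_0$ during iteration 1, so $\operatorname{Err}(T)=\Omega(1/T)$. The bound $\Omega(T^{-1/2})$ follows from Theorems IV.1 and IV.2(a).

It remains to prove $\Omega(\log T/T)$ when there is no dominating vertex. We return to the maximum norm, and constants may now depend on the tuning. Put

$$\mathcal R(T)=T\operatorname{Err}(T),\qquad M(T)=\sum_i\sum_{t\le T}a_i(t).$$

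*Step 1: large steps cause error.* Every weight vector has a zero entry. On instance (2), this gives $\|\sum_l\omega_l\nabla F_l(x^*)\|\ge c\|\omega\|_1$. If the projection is inactive, then $u=y+\beta d^i-x_+^i$. Since the parameters are bounded,

$$a_i(t)\le C\Big(\|x_+^i-x^*\|+\|y-x^*\|+\|d^i\|+\sum_l\|p^l-x^*\|\Big).\tag{8}$$

If the projection is active, then $\|x_+^i-x^*\|\ge1$, and (8) holds again.

Sum (8) over the updates up to time $2mT$ and take expectations. Each displacement serves as a momentum vector at most once. Each node broadcasts with probability $1/m$, and the point it broadcasts is stored for $m$ iterations on average, independently of the past. So the right side sums to at most $C(1+\mathcal R(2mT))$.

Each index $t\le T$ is used by node $i$ by time $2mT$ with probability at least $1/m$. For clocks this is immediate. For counters it follows from Markov's inequality, since $t$ updates take expected time at most $mt$. Therefore

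$$M(T)\le C\big(1+\mathcal R(2mT)\big).\tag{9}$$

*Step 2: small steps retain the initial error.* The last coordinate in (2) evolves on its own, has optimum $0$, and satisfies $|u|\le a_i(t)R(0)$. Apply Lemma A.2 to this coordinate only. Fix $q$ and $\eta>0$ with

$$m(\zeta^q/2+10\eta/\sigma)\le3/32.$$

Call a state *centered at $z$* if $R(z)\le|z|/8$. By Lemma A.3, a fixed word of positive probability leads to a state centered at $1$, with all later steps as small as we wish.

Divide the subsequent time into rounds. A round waits until mass $\eta$ has accumulated and then runs for $2qm$ further iterations. It is *successful* if these last letters form $\phi_1$. Given that the wait ends, this has probability $p_1=m^{-2qm}$. The steps are small enough that each round has mass at most $2\eta$.

In a round that starts centered at $z$, Lemma A.2(a) gives

$$U\le\frac{2\eta}\sigma\Big(\frac98|z|+U\Big),\qquad\text{so}\qquad U\le\frac{5\eta|z|}\sigma.$$

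Hence $R(z)\le|z|/4$ throughout the round. In a successful round, let $z'$ be the value of $x^1$ when the flood begins. Then $|z'|\ge3|z|/4$, and Lemma A.2(c) shows that the round ends centered at $z'$.

Time $T$ lies in one of the first $N=\lfloor M(T)/\eta\rfloor+1$ rounds. With conditional probability at least $p_1^N$, none of these fails. In that event the last coordinate of $x_T^1$ has absolute value at least $(3/4)^N$. The same bound holds at all earlier times after the initial word. Thus, for large $T$,

$$\mathcal R(T)\ge cT\,e^{-C'M(T)}.\tag{10}$$

If $M(T)\le(\log T)/(2C')$, then (10) gives $\mathcal R(T)\ge c\sqrt T$. Otherwise (9) gives $\mathcal R(2mT)\ge c\log T$. Since $\mathcal R$ is nondecreasing, $\mathcal R(T)=\Omega(\log T)$. □

## Appendix E: Proof of Theorem V.1

*Proof.* Use Euclidean norms, and let $G$ bound the gradients on $X$. In cycle $h$, write $\gamma=\gamma_h$. For $z\in X$, the map

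$$x\mapsto P_X\Big[(I-\gamma\nabla F_i)\Big(\frac{x+z}2\Big)\Big]$$

is $(1-\gamma\mu)/2$-Lipschitz in each of $x$ and $z$. Its fixed point $\Psi_i(z)$ is therefore $(1-\gamma\mu)$-Lipschitz in $z$, and $\|\Psi_i(z)-z\|\le2\gamma G$.

If $z=x^*+O(\gamma)$ and $h$ is large, the projection is inactive at the fixed point, and

$$\Psi_i(z)=z-2\gamma\nabla F_i(x^*)+O(\gamma^2).$$

So $\Psi=\Psi_m\circ\dots\circ\Psi_1$ is $(1-\gamma\mu)$-Lipschitz and satisfies $\Psi(x^*)=x^*+O(\gamma^2)$.

In a step phase, suppose the paused nodes are within $\delta$ of $z$. After $N$ receptions, node $i$ is within $2^{-N}\operatorname{diam}X+\delta$ of $\Psi_i(z)$. At the end of the phase, $\mathbb E\,2^{-N}\le(1-1/(2m))^{\ell_h}$.

In a spread phase, each update of a node $l\ne i$ satisfies

$$\|x_+^l-x^i\|\le\tfrac12\|x^l-x^i\|+\tfrac12\|x^j-x^i\|.$$

The expected distances to $x^i$ are thus bounded by $\operatorname{diam}X$ times the survival probabilities of a lazy random walk absorbed at $i$. These decay geometrically, at a rate that depends only on $\mathcal G$.

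Choose $b$ so that both errors are $O(h^{-2})$ at the end of each phase. Let $z_h$ be the estimate of node $m$ after cycle $h$. Then $\mathbb E\|z_h-\Psi(z_{h-1})\|=O(h^{-2})$, and for large $h$,

$$\mathbb E\|z_h-x^*\|\le(1-2/h)\,\mathbb E\|z_{h-1}-x^*\|+O(h^{-2}).$$

It follows that $\mathbb E\max_i\|x^i-x^*\|=O(1/h)$ at the end of cycle $h$. Within a cycle, this maximum grows by at most $2\gamma G$ in each step phase and does not grow in a spread phase. Iteration $k$ belongs to a cycle with $h=\Theta(k/\log k)$, which gives the claim. □
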